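Claude

*Autonomous unpublished manuscript*

*Research Note*

# Every NP problem is equivalent to finding evidence-free MAPs over two fixed tables

## Abstract

Shimony showed that finding a maximum a-posteriori (MAP) instantiation of a belief network is NP-hard even when the evidence is empty. His networks use only a handful of distinct probability tables. We ask what the complexity can be when some other finite set of tables is fixed and the topology is unrestricted. We show that, up to polynomial-time Turing equivalence, it can be that of any problem in NP. Three-state variables and two tables suffice: a prior, and a "probability drain" whose number of parents depends on the problem. All their entries can be arbitrarily close to 1/3. Consequently, if P ≠ NP, some such MAP problems are neither polynomial nor NP-hard, and it is undecidable whether a pair of tables is tractable. The same tables always give an NP-hard problem once one variable may be observed. With more states and more tables, the equivalence also holds for in-degree 2.

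*Keywords.* Probabilistic reasoning; Most probable explanation; Complexity; Dichotomy; Undecidability

## 1. Introduction

Large belief networks are often assembled from many copies of a few conditional probability tables. This is true of the networks in Shimony's proof that finding MAPs is NP-hard [10], which consist of roots with one biased prior, logical gates, and *probability drain* nodes. A drain lowers the best attainable probability when its parents take unwanted values, and so lets the proof work without any evidence. Other choices of tables are easy: if every non-root is a deterministic gate, we just give each root its likeliest value. Which sets of tables, then, make the evidence-free problem hard, and is it always either polynomial or NP-hard?

Known results suggest such a dichotomy. Minimizing a sum of rational-valued cost functions from a fixed finite set, over a finite domain, is always polynomial or NP-hard [11]. This remains true if infinite costs are allowed [3,6,13]. That problem is MAP for Markov networks with fixed log-potentials. For belief networks, the hardness of MAP was extended to approximation in [1], and networks specified in restricted logical languages were studied in [9]. We know of no classification for arbitrary fixed tables.

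We show that the dichotomy fails for belief networks, unless P = NP. Every problem in NP is polynomial-time Turing equivalent to the evidence-free MAP problem for some pair of tables over three states. The difference from Markov networks is that a root contributes its prior exactly once, however many children it has. By balancing the prior against the drains, we can make a MAP respond to the number of children of each root, and from there to the shape of the network.

The absence of a dichotomy is known for other formalisms, including monotone monadic SNP with inequality [5], infinite-domain constraint satisfaction [2], and description logic with functional roles [8]. Tractability is shown to be undecidable in [8], and for planar counting problems in [12], under the usual complexity assumptions. We follow the plan of [5,8], in which a computation is laid out on a grid and all other instances are made easy. The idea of using guessed labels to test that grid squares close is also found in [8]. Those constructions rely on inequality or functionality being built into the formalism. Here no instantiation is forbidden, any node can be a parent of any number of others, and each variable has only three states. Most of our work goes into finding an exact MAP of an arbitrarily miswired network.

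Sections 2 and 3 define the problems and state the theorem, and Section 4 proves it. Section 5 gives consequences and a version for in-degree 2. The case of binary variables remains open.

## 2. Belief networks over fixed tables

Let $D$ be a finite set of states. A *table* of arity $r$ assigns to each $x\in D^r$ a distribution on $D$ with rational entries. A table of arity 0 is a *prior*.

Let $\Gamma$ be a finite set of tables. A *$\Gamma$-network* is a directed acyclic graph in which each node $v$ has an ordered list $\pi(v)$ of distinct parents and a table $f_v\in\Gamma$ of matching arity. An instantiation $\mathcal A$ of all the nodes has probability

$$P(\mathcal A)=\prod_v f_v\big(\mathcal A(v)\mid \mathcal A(\pi(v))\big). \tag{1}$$

Nothing else is assumed about the graph. In particular, its depth and out-degree are unbounded.

## 3. MAP problems

As in [10], a MAP is a most probable instantiation of *all* the nodes among those that agree with the evidence. It is also called a most probable explanation. The evidence is empty unless we say otherwise.

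MAPBNET($\Gamma$) is the problem of finding a MAP of a given $\Gamma$-network. MAPBNETD($\Gamma$) asks, given also a rational $p$, whether some instantiation has probability at least $p$.

Let $M$ be a nondeterministic one-tape Turing machine with a given polynomial time bound, accepting a language $L(M)$ over two symbols. The *search problem of $M$* is to find an accepting computation on a given input, or report that there is none. Two problems are *equivalent* if each has a polynomial-time Turing reduction to the other.

**Theorem.** *From $M$ and a rational $\varepsilon>0$ one can compute a set $\Gamma=\{q,f\}$ of two tables over three states, where $q$ is a prior and all entries are positive and within $\varepsilon$ of $1/3$, such that:*

1. *MAPBNETD($\Gamma$) is equivalent to $L(M)$.*
2. *MAPBNET($\Gamma$) is equivalent to the search problem of $M$.*
3. *Finding a MAP of a $\Gamma$-network with one observed node is NP-hard.*

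*Parts 1 and 2 also hold when the networks are restricted to have out-degree at most 2 and no directed path of two arcs.*

## 4. Every NP problem is a MAP problem: proof

We first express $M$ as a tiling problem and build the tables from the tiles. We then derive a formula for the probability of a MAP in an arbitrary $\Gamma$-network. All the reductions follow from that formula.

### 4.1. Definition of the tiling problem

A *tile* is a square with a color on each side. A *frame* $(u,h)$ consists of a nonempty string $u$ of colors and a height $h\ge1$, written in unary. A *tiling* of the frame is an $h\times|u|$ array of tiles in which adjacent sides match, the top boundary spells $u$, and the other three boundaries have a special color $\sharp$.

We use the standard simulation of machines by tiles (see [4]) in the following form. For a nondeterministic one-tape machine, one can construct a finite tile set with three distinguished colors, called *letters*, for the two input symbols and the blank. If $u$ consists of letters, then $(u,h)$ has a tiling exactly when:

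- $u$ is an input $y$ followed by at least one blank, and
- some computation accepts $y$ in at most $h-2$ steps, within the first $|u|$ tape squares.

The first row checks the form of $u$, the middle rows make one step each or idle after acceptance, and the last row checks acceptance. Tilings and computations can be converted into each other in polynomial time. No tile has $\sharp$ on its north side.

Let $t$ be the time bound of $M$. Take a deterministic polynomial-time machine that visits more than $t(|y|)$ squares on input $y$ and then accepts. Superimpose its tiles on those of $M$, by taking all pairs of tiles and identifying the pair $(\ell,\ell)$ with $\ell$ when $\ell$ is a letter or $\sharp$. Call the resulting set of letters $\Lambda$. Whenever the deterministic computation fits in a frame, every computation of $M$ fits too. Hence:

**(T)** Given a frame over $\Lambda$, in polynomial time we can either determine that it has no tiling, or find an input $y$ such that it has a tiling if and only if $M$ accepts $y$. In the latter case, tilings and accepting computations are interconvertible in polynomial time. Conversely, such a frame can be computed from any $y$ in polynomial time.

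For part 3, we add the tiles of a machine for SAT, with letters $\Lambda'$ and with all colors other than $\sharp$ new. A tile's north color determines which of the two sets it belongs to, so a frame over $\Lambda$ or over $\Lambda'$ can use only the corresponding set. Thus (T) still holds, and tiling frames over $\Lambda'$ is NP-hard.

### 4.2. Transforming tiles to tables

Let $D=\{0,1,2\}$. Sums of states are taken modulo 3. Roots have the prior $q$. All other nodes have the table $f$ and are called *cells*. The argument positions of $f$ are called *ports*. The construction is as follows.

**(1) Messages.** A *message* consists of:

- a direction, east or south;
- four flags, named *top*, *bottom*, *left* and *right*;
- a tile color;
- an *own tag* in $\{1,2,3\}$ and a *relayed tag* in $\{1,2,3,\bot\}$;
- a status from the ordered set *good* < *bad* < *excused* < *dead*.

Number the messages $1,\dots,s$, and let $k=3(s+2)$.

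**(2) Words.** A word in $D^k$ is *quiet* if its sum is 0 and it has at most two 1's. It *is message $j$*, for $1\le j\le s$, if it has no 0's and exactly $3(j+1)$ 1's. Every other word is an *alarm*. Messages have sum 0 and between 6 and $k-3$ 1's. So the alarms include every word with nonzero sum, every word with a 0 and at least three 1's, and the all-1 word.

**(3) Ports.** A cell has $4k+6$ ports. There are four *bundles* of $k$ ports each: the west and north *receivers*, and the east and south *senders*. The other six are *label ports*.

Four label ports give the cell's flags, a flag being set when its port is nonzero. The last two give the cell's letter. The pairs in $\{0,1\}^2$ are mapped onto $\Lambda$, the pairs $(2,0),(2,1),(0,2)$ onto $\Lambda'$, and the remaining pairs to arbitrary letters.

We speak of top cells, left cells, and so on, according to the flags. A cell that is both bottom and right is an *apex*. The west receiver is *used* unless the cell is a left cell, and the north receiver is used unless it is a top cell.

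**(4) Inputs.** A message *fits* the west receiver if its direction is east, its right flag is clear, and its top and bottom flags equal the cell's. It fits the north receiver if its direction is south, its bottom flag is clear, and its left and right flags equal the cell's. An *input* of the cell is a fitting message carried by a used receiver.

**(5) Status.** A *choice* for a cell consists of a tile and a tag in $\{1,2,3\}$. Given the values at the ports and a choice, the *local status* is given by the first case that applies:

- *dead*, if a used receiver is quiet;
- *excused*, if a used receiver has no input, or if there are two inputs and their relayed tags are unequal or $\bot$;
- *bad*, if the tile does not match;
- *good*, otherwise.

The tile matches if all of the following hold. Its west color is that of the west input, or $\sharp$ for a left cell. Its north color is that of the north input, or the cell's letter for a top cell. Its east color is $\sharp$ for a right cell, and its south color is $\sharp$ for a bottom cell.

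The *status* of the cell is the maximum of its local status, the status in its west input, and, for a right cell only, the status in its north input. Absent inputs are ignored.

**(6) Cost.** The *prescribed* east message has direction east and contains the cell's flags, the tile's east color, the chosen tag as own tag, and the cell's status. Its relayed tag is the own tag of the north input, or $\bot$ if there is none. The prescribed south message is defined likewise, using the tile's south color and relaying the own tag of the west input.

The cell is *content* if there is a choice for which:

- each sender that carries a message carries its prescribed message, and
- if the cell is an apex, its status is good or excused.

For port values $x$, let $c(x)$ be the number of senders carrying an alarm, plus 1 if the cell is not content. Thus $0\le c(x)\le3$.

**(7) Tables.** Give port $i$ the weight $\omega_i=2$ if it is in a receiver, $3$ if it is in a sender, and $4$ if it is a label port. Put

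$$e(x)=c(x)+10\sum_{i:\,x_i\ne0}\omega_i+10\,\big|\{\text{label ports } i: x_i=2\}\big|. \tag{2}$$

With $K=1+\max_x e(x)$ and a rational $\rho>1$, define

$$f(0\mid x)=\tfrac13\rho^{K-e(x)},\qquad f(1\mid x)=f(2\mid x),\qquad q(1)=q(2)=\rho^{50}q(0). \tag{3}$$

The remaining freedom is fixed by normalization. We take $\rho$ close enough to 1 that all entries are positive and within $\varepsilon$ of $1/3$.

Informally, the cells of a correctly wired rectangle guess a tiling, and the apex loses probability if the guess is wrong. The weights force any parent with too many children to 0, so that it transmits nothing. A wiring error usually allows an alarm or a tag mismatch to be produced at no cost, which excuses the apex. The remaining errors cause a loss regardless of the tiles. Only correct rectangles therefore require any search.

### 4.3. The form of a MAP

Fix an arbitrary $\Gamma$-network. We call the parent at a port a *wire*. The *load* of a root is the total weight of the ports it occupies. We distinguish three kinds of node.

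- A cell, or a root of load greater than 5, is *grounded*.
- A root of load 5 is *live*. It occupies exactly one sender port and one receiver port.
- A root of load less than 5 is *loose*. It occupies at most one port, or exactly two receiver ports.

An instantiation is *normal* if all grounded nodes are 0, all loose roots are nonzero, and loose roots at label ports are 1. All normal instantiations give a cell the same flags and the same letter, which is in $\Lambda$. The *cost* of an instantiation is the sum of $c$ over all cells.

**Claim 1.** *Every MAP is normal. There is a rational $C$, computable from the network in polynomial time, such that every normal $\mathcal A$ satisfies*

$$P(\mathcal A)=C\rho^{-\operatorname{cost}(\mathcal A)}. \tag{4}$$

*Proof.* If some cell is nonzero, take the last one in a topological order and change it to 0. Its own factor in Eq. (1) increases, since $f(0\mid x)>1/3$. Its children are all 0, and each has its value of $e$ lowered by at least $20-3$, so their factors increase too. Hence all cells are 0 in a MAP.

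When all cells are 0, the probability is proportional to $\rho^{-H}$, where $H$ is the cost plus one term for each root. For a root of load $\lambda$, this term is 0 in state 0 and $10(\lambda-5)$ in the other states, with an additional 10 per label port in state 2. Changing a root with $d$ children changes the cost by at most $3d$.

If $\lambda>5$, then $\lambda-5\ge\max(1,2d-5)\ge d/3$. So $10(\lambda-5)>3d$, and the root is 0 in a MAP. If $\lambda<5$, then $d\le2$, and changing the root from 0 to 1 lowers $H$ by at least $10-6$. The same holds for changing a loose root at a label port from 2 to 1.

Finally, each root's term is the same in all normal instantiations, which gives Eq. (4). ∎

From now on, all instantiations are normal, and our task is to minimize the cost.

### 4.4. Miswired bundles

Form the bipartite multigraph whose vertices are the senders and receivers of all cells and whose edges are the live wires. *Components* will always mean components of this graph.

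A *link* is a sender and a receiver joined by $k$ edges, and so is a whole component. The classification of words ignores the order of their entries. Therefore the two ends of a link are both quiet, are both alarms, or carry the same message.

A sender is *stuck* if one of its wires is loose and all the others are grounded. It is an isolated vertex, and it always carries an alarm, because its sum is nonzero.

A receiver $R$ is *mute* if:

- it is not in a link, and it is the only receiver in its component;
- no bundle in the component has a loose wire; and
- no assignment to the component's live wires makes $R$ an alarm while all the component's senders are quiet.

A component with one receiver has at most $k$ edges, so this can be tested by exhaustive search.

**Claim 2.**

(a) *If $R$ is mute and no sender in its component carries an alarm, then $R$ is quiet.*

(b) *In polynomial time we can assign the wires outside the links so that, among the bundles outside the links, all non-stuck senders and all mute receivers are quiet, and all other receivers carry alarms.*

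*Proof.* (a) As $R$ is not in a link, each sender in the component has a grounded wire. It therefore carries no message, and so is quiet. By the definition of mute, $R$ is not an alarm.

Suppose $R$ carries a message. Then its wires are live, so the component contains a sender. Change all of that sender's wires to 0. The senders remain quiet, while $R$ acquires a 0 and keeps at least four 1's. Now $R$ is an alarm, a contradiction.

(b) Set the loose wires of senders to 2 and all other loose roots to 1. Of these we will change only the former, each of which occupies a single port. We can therefore treat the components separately.

A component without receivers is a single sender, with $d$ loose wires, say. If $d=0$ it is quiet, and if $d=1$ it is stuck. If $d\ge2$, change $j$ of these wires to 1, where $j\in\{0,1,2\}$ and $j\equiv2d\pmod 3$. The sender becomes quiet.

In any other component that is not a link, take a spanning tree rooted at a receiver $R_0$. Set the edges outside the tree to 0, and work from the leaves toward $R_0$:

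- At a receiver other than $R_0$, choose the edge toward $R_0$ from $\{0,2\}$ so that the receiver's sum is nonzero.
- At a sender, choose the edge toward $R_0$ so that the sender's sum is 0.

Each sender now has at most one 1, and is quiet. Each receiver other than $R_0$ is an alarm. If $R_0$ has nonzero sum we are done, since by (a) it is not mute. Otherwise we use the first of the following cases that applies.

1. *There is another receiver.* Take a tree path $R_0,S,R_1$, and let $\sigma\neq0$ be the sum of $R_1$. Add $\sigma$ to the tree edge $SR_1$ and subtract it from the tree edge $SR_0$. The sums of $R_0$ and $R_1$ become $-\sigma$ and $2\sigma$, both nonzero. The sender $S$ has sum 0 and at most two 1's.
2. *Some sender $S$ has a loose wire.* Change that wire from 2 to 1, and add 1 to the tree edge $SR_0$. Again $S$ stays quiet, and $R_0$ gets a nonzero sum.
3. *$R_0$ has a loose wire.* In this case the procedure has set all live wires to 0. So the word of $R_0$ has no 2's, and its number of 1's is a positive multiple of 3. It is already an alarm.
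4. *There are no loose wires.* If $R_0$ is mute, set all live wires to 0. If it is not, exhaustive search finds the required assignment. ∎

### 4.5. The cost of a MAP

Write $w(v)=v'$ if the west receiver of cell $v$ is used and is linked to a sender of $v'$ whose prescribed messages fit it. Define $n(v)$ in the same way for the north receiver. Fitting depends only on directions and flags, so $w$ and $n$ are determined by the network. Both are injective partial maps.

The *predecessors* of $v$ are $w(v)$ and, if $v$ is a right cell, $n(v)$, whenever these are defined. A non-right cell can be a predecessor only through its east sender. A right cell can be one only through its south sender, and only if it is not a bottom cell. So each cell is a predecessor of at most one cell, and an apex is a predecessor of none.

The *territory* $T(a)$ of an apex $a$ consists of $a$ and its iterated predecessors. By the above, territories are pairwise disjoint trees.

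Call $a$ *doomed* if some cell of $T(a)$ has a used receiver that is mute. Call $a$ *perfect* if every $v\in T(a)$ satisfies the following:

- $w(v)$ is defined unless $v$ is a left cell;
- $n(v)$ is defined unless $v$ is a top cell;
- if $v$ is neither left nor top, then $n(w(v))$ and $w(n(v))$ are defined and equal.

A perfect apex is not doomed, since mute receivers are not in links.

The territory of a perfect apex is a rectangle. To see this, write its cells as $v_{ij}=w^j(n^i(a))$. The column $v_{00},v_{10},\dots$ ends at a top cell $v_{h-1,0}$, and each row ends at a left cell. The top and bottom flags are constant along rows. For $i<h-1$ we have $n(v_{i0})=v_{i+1,0}$. If $n(v_{ij})=v_{i+1,j}$, then these two cells have the same left flag. So either both rows end there, or

$$n(v_{i,j+1})=n(w(v_{ij}))=w(n(v_{ij}))=v_{i+1,j+1}.$$

By induction, the rows have equal length, and $w$ and $n$ give the west and north neighbors in a rectangular grid. By the definition of fitting, the flags mark exactly its four boundaries. The letters of the top row, read from left to right, and the height $h$ form *the frame of $a$*.

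Call an apex *losing* if it is doomed, or if it is perfect and its frame has no tiling.

**Claim 3.** *The minimum cost of a normal instantiation is*

$$\#\{\text{stuck senders}\}+\#\{\text{losing apexes}\}. \tag{5}$$

*Given tilings for all perfect apexes that are not losing, a MAP can be found in polynomial time. Conversely, such tilings can be found from any MAP in polynomial time.*

*Proof.* We first construct an instantiation whose cost is at most (5). Assign the wires outside the links by Claim 2(b). Choose the given tiles on the territories for which tilings are supplied, and arbitrary tiles elsewhere.

To choose the tags, join $n(w(v))$ to $w(n(v))$ whenever both are defined and they are distinct. Since $w$ and $n$ are injective, the resulting graph has maximum degree at most 2. Greedily give its vertices tags in $\{1,2,3\}$ so that joined cells have different tags.

Now put on every link the message prescribed for its sender. We must check that this can be done consistently, because links may form cycles. The directions, flags, colors and own tags are already fixed. No receiver outside a link carries a message, so the inputs of $v$ come exactly from those of $w(v),n(v)$ that are defined. This fixes the relayed tags and then the local statuses. Give each cell the largest local status found among itself and its iterated predecessors. These statuses satisfy the rule in step (5) of the construction.

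The only senders carrying alarms are the stuck ones, and every cell other than an apex is content. Let $a$ be an apex that is not losing. As it is not doomed, no local status in $T(a)$ is dead. If $a$ is perfect, all these local statuses are good. If it is not perfect, some cell of $T(a)$ lacks an input at a used receiver, or has two inputs whose relayed tags are unequal or $\bot$. Then $a$ has status excused. In both cases $a$ is content, so the cost is at most (5).

We now show that no normal instantiation costs less. Each unit of cost is a sender carrying an alarm or a cell that is not content. Say that a unit *belongs to* the apex $a$ if it is either a cell of $T(a)$, or a sender in a component that has exactly one receiver, that receiver being at a cell of $T(a)$. No unit belongs to two apexes, and the stuck senders are units that belong to none. It suffices to show that an apex $a$ to which no unit belongs is not losing.

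Every cell of such a territory $T(a)$ is content. Fix for each a choice that witnesses this. The status of $a$ is not dead. Suppose that $v\in T(a)$ has a status other than dead, and let $v'$ be a predecessor of $v$. The link from $v'$ to $v$ is not quiet, or $v$ would be dead. It is not an alarm, or a unit would belong to $a$. So it carries a message, which is the prescribed one because $v'$ is content. Hence the status of $v'$ is at most that of $v$. By induction no cell of $T(a)$ is dead, and so no used receiver in $T(a)$ is quiet. By Claim 2(a), $a$ is not doomed.

Suppose that $a$ is perfect. Every used receiver in $T(a)$ is then linked to a sender in $T(a)$, and by the same reasoning carries the prescribed message. At a cell $v$ with two inputs, both relayed tags equal the tag chosen by $n(w(v))=w(n(v))$. Thus every local status in $T(a)$ is good or bad. Their maximum is the status of $a$, which is not bad because $a$ is content. So all are good, and the chosen tiles form a tiling of the frame. Hence $a$ is not losing, and (5) is proved.

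In a MAP, the stuck senders and losing apexes account for all the units of cost. No unit then belongs to any other apex, and the preceding paragraph extracts the tilings. The witnessing choices are found by a search of constant size at each cell. ∎

### 4.6. The reductions

Given any $\Gamma$-network, we can find in polynomial time its stuck senders, its doomed apexes, and its perfect apexes together with their frames. By (T), at most one query to $L(M)$ per frame then determines (5). Eq. (4) gives the probability of a MAP, which solves MAPBNETD($\Gamma$). With an oracle for the search problem of $M$, we also obtain the tilings, and Claim 3 gives a MAP.

In the other direction, given an input $y$, compute its frame $(u,h)$ by (T), and build the following network.

1. Take two $h\times|u|$ arrays of cells.
2. Within each array, join every east sender to the neighboring west receiver, and every south sender to the neighboring north receiver, by $k$ new roots. Give each port of a bundle without a neighbor a root of its own.
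3. Select label values in $\{0,1\}$, the same in both arrays, so that the flags mark the boundaries and the top row spells $u$. Give each label port that should be 1 a root of its own. For a port that should be 0, let the corresponding ports of the two arrays share a root. This root has load 8 and is grounded.

The network has polynomial size, out-degree at most 2, and no directed path of two arcs. No sender is stuck. There are two apexes, both perfect with frame $(u,h)$. By Claims 1 and 3, a MAP has probability $C$ if $M$ accepts $y$, and $C\rho^{-2}$ otherwise. In the first case it yields a tiling, and hence an accepting computation. This proves parts 1 and 2, with or without the restriction on topology.

For part 3, build the same network for a frame over $\Lambda'$. Some label ports must now have the value 2, but at most one in each cell. Connect all of them to one additional root, observed in state 2. The proof of Claim 1 changes one node at a time, so it still applies to all the unobserved nodes. Claims 2 and 3 use only the fact that the labels are fixed. Thus a MAP has cost 0 exactly when the frame has a tiling, which is NP-hard to decide. ∎

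## 5. Corollaries and other results

The theorem gives, for example, one pair of three-state tables for which finding MAPs is equivalent to factoring integers, and another for which it is equivalent to finding graph isomorphisms. It also rules out a classification of the kind known for Markov networks.

**Corollary 1.** *If P ≠ NP, there is a pair $\Gamma$ of three-state tables for which MAPBNET($\Gamma$) and MAPBNETD($\Gamma$) are neither polynomial nor NP-hard, even under Turing reductions.*

*Proof.* Let $B$ be the NP-complete language of Boolean formulas paired with a partial assignment that extends to a satisfying one. Encode it so that assigning one more variable does not change the length. If P ≠ NP, Ladner's construction [7] gives a set $J$ of lengths, decidable in polynomial time from unary input, such that $B_J=\{y\in B:|y|\in J\}$ is neither in P nor NP-hard under Turing reductions.

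Let $M$ accept $B_J$ by testing the length and guessing a satisfying extension. Its search problem is equivalent to $B_J$, since we can fix the variables one at a time using queries of the same length. Now apply the theorem. ∎

**Corollary 2.** *If P ≠ NP, it is undecidable whether MAPBNET($\Gamma$) is polynomial, and also whether it is NP-hard, for a given pair $\Gamma$ of three-state tables.*

*Proof.* Given a Turing machine $Z$, let $M$ accept a formula $y$ if it is satisfiable and $Z$ halts on the empty tape within $|y|$ steps. Compute $\Gamma$ from $M$. If $Z$ never halts, then $M$ accepts nothing and MAPBNET($\Gamma$) is polynomial. If $Z$ halts, then $L(M)$ differs from SAT on finitely many strings and MAPBNET($\Gamma$) is NP-hard. ∎

Our table $f$ has many parents, whereas the hardness result of [10] holds for in-degree 2. We can also reach in-degree 2, at the price of more states.

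**Corollary 3.** *For every $M$, parts 1 and 2 of the theorem hold for some finite set of tables of arity at most 2, over a set of states that depends on $M$.*

*Proof.* We let roots play the part of cells. A state is either a special symbol $*$, or a word in $\{0,1,2\}^k$ and an on/off switch for each of the four bundles. There is one prior for each label in $\{0,1\}^6$. It gives $*$ probability 0, and gives every other state probability proportional to $\rho^{-c-15m}$. Here $c$ is the cost of the label and the four words, and $m$ is the number of switches that are off.

There is one two-parent table for each way of designating a sender of the first parent and a receiver of the second. Let $e'$ be 10 times the number of designated bundles that are on, plus 4 if both are on and their words differ. The bundles of a parent in state $*$ count as off. With $N$ states in all, the table gives $*$ probability $\rho^{25-e'}/N$ and divides the rest equally.

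As in Claim 1, every non-root is $*$ in a MAP. Consider a root's bundle that is designated by $d$ children. Switching it off costs 15 and saves between $10d$ and $14d$, so it is off in a MAP exactly when $d\ge2$. Regard a non-root whose two designated bundles are on as a link between them. Their words agree in a MAP, since copying the sender's word to the receiver would save 4 and cost at most 3.

Among instantiations with these properties Eq. (4) holds, and the bundles outside links can carry any words. So the conclusion of Claim 2(b) is immediate, with no stuck senders or mute receivers, and the proof of Claim 3 applies unchanged. A frame is represented by one array of roots, with one child for each adjacent pair. The reductions of Section 4.6 now go through. ∎

Finally, we have not settled the case of binary variables. With three states, our weights force a wire only to 0, which occurs in no message, or into $\{1,2\}$, which leaves enough freedom to raise an alarm. With two states, the same weights would force some wires to 0 and others to 1, and a network could supply any message as a constant. Whether evidence-free MAP has a dichotomy for binary tables remains open.
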